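# Block-structured Integer Programming: What Replaces the Largest Coefficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint matrix of a 4-block $n$-fold integer program consists of a corner block $C$ and $n$ copies each of a diagonal block $A$, a column block $B$ and a linking block $D$. The known general algorithms need the entries of $A$ to be small. Chen, Chen and Zhang showed that large entries cause NP-hardness for $A=(1,1,\Delta)$, but are harmless for two other families of blocks.

We give upper and lower bounds for *every* pair $(A,D)$, when the blocks have a bounded number of columns. Both depend on one number $\kappa=\rho+\log_2 h$. Here $\rho$ counts the relative minima of the integer kernel of $A$, and $h$ measures the Graver basis of $A$ as seen through $D$.

- Every instance can be solved in time $(2n)^{poly(\kappa)}$ times a polynomial in its encoding length, however large the entries are.
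- Every pair $(A,D)$ encodes all subset-sum instances of length $\kappa^{\Omega(1)}$, by a non-uniform polynomial reduction that chooses $B$ and $C$.

Suppose that subset-sum needs circuits of size $2^{\sigma^{\Omega(1)}}$ at all large lengths $\sigma$. Then a class of pairs admits a quasi-polynomial algorithm if and only if $\kappa$ is polylogarithmic in the encoding length of the pair. Unconditionally, describing the feasible global decisions takes $O(\log n)$ integer variables if $\kappa$ is bounded on the class, and at least $n$ in the worst case otherwise. We also show that blocks $A$ with a one-dimensional kernel give a W[1]-hard problem when the number of columns is the parameter. This answers a question of Chen, Chen and Zhang.

## 1 Introduction

An integer program (IP) with integral data asks for
$$\max\{w\cdot x:\ Hx=b,\ l\le x\le u,\ x\text{ integral}\}.\tag{1}$$
Let $\Delta$ be the largest absolute value in $H$, and let $\varphi$ be the encoding length of (1). The two classical tractable cases treat $\Delta$ differently. With a fixed number of rows, Papadimitriou's algorithm [28] is pseudo-polynomial. With a fixed number of columns, the algorithms of Lenstra [21] and Kannan [17] are polynomial in $\log\Delta$. We study when a guarantee of the second kind survives for programs with many variables.

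**Block-structured IP.** In a *4-block $n$-fold IP*, the vector $x$ consists of a global part $x^0\in\mathbb Z^{t_B}$ and bricks $x^1,\dots,x^n\in\mathbb Z^{t_A}$. The system $Hx=b$ reads
$$Cx^0+D\sum_{i=1}^n x^i=b^0,\qquad Bx^0+Ax^i=b^i\quad(1\le i\le n).\tag{2}$$
Bounds, costs and right-hand sides may differ between bricks. Setting $B=C=0$ gives *$n$-fold IP*, and setting $C=D=0$ gives *two-stage stochastic IP*.

**Related work on block-structured IP.** Hemmecke, Köppe and Weismantel [15] solved (2) in polynomial time for fixed blocks. Chen, Chen and Zhang [4] asked whether $\Delta$ can be removed from the parameters. They proved NP-hardness for $A=(1,1,\Delta)$ and $D=(1,0,0)$. They also gave algorithms polynomial in $\log\Delta$ for $A=(1,\dots,1)$ and for blocks $A$ with a one-dimensional kernel. The latter algorithm has a factor $n^{O(t_A)}$, and they asked whether it can be made fixed-parameter tractable (FPT).

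Later work admitted large entries outside the diagonal. This was done for $n$-fold and two-stage programs by Cslovjecsek et al. [7], Eisenbrand and Rothvoss [8] and Ligthart [22], and for 4-block programs by Lassota and Ligthart [19]. Recently Koutecký, Lassota and Ligthart [18] and Jansen, Ohnesorge and Wambsganz [16] proved that 4-block IP is FPT. All these algorithms keep the largest entry of the diagonal block as a parameter.

On the side of hardness, the closest work is that of Nguyen and Pak [26]. They encode NP-hard problems in specially constructed continued fractions to show that short Presburger arithmetic is hard. Our main reduction has to work with a lattice that is given in advance.

**Our contributions.** Let $L=\{v\in\mathbb Z^{t_A}:Av=0\}$, let $\mathcal G$ be its Graver basis, and let $|v|$ denote the vector of absolute values of $v$.

**Definition 1.** Let $\rho(A)$ be the number of coordinatewise minimal elements of $\{|v|:v\in L\setminus\{0\}\}$. A vector $v\in L$ for which $|v|$ is such an element is a *relative minimum*.

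The *height* $h(A,D)$ is the least positive integer $h$ for which some homomorphism $P:L\to\mathbb Z^k$, with $k$ arbitrary, satisfies
$$\ker P\subseteq\ker D\qquad\text{and}\qquad \|Pg\|_\infty\le h\ \text{ for all }g\in\mathcal G.$$
We put $\kappa(A,D)=\rho(A)+\log_2h(A,D)$.

Relative minima go back to Voronoi and Minkowski. For $A=(1,a_1,a_0)$ with $0<a_1<a_0$, the number $\rho$ is two more than the number of steps of Euclid's algorithm on $a_0,a_1$.

For a bounded number of columns, we prove the following.

- The problem can be solved in time $(2n)^{poly(\kappa)}poly(\varphi)$ (Theorem 3).
- Every pair $(A,D)$ encodes subset-sum instances of length $\kappa^{\Omega(1)}$, given polynomial advice (Theorem 1).
- These bounds yield two dichotomies for arbitrary classes of pairs (Theorem 4). One concerns quasi-polynomial time and assumes a circuit lower bound. The other concerns the number of integer variables and is unconditional.

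Bounded $\kappa$ covers the tractable cases of [4] and all blocks $A$ with bounded entries. It also covers new cases. For example, $A=(1,1,\Delta)$ is polynomial whenever the first two columns of $D$ agree.

For two-stage programs we have $h=1$, so only $\rho$ matters. With three columns and $A=(1,a_1,a_0)$, the optimal exponent of $n$ is $\Theta(\rho)$ under the Exponential Time Hypothesis (ETH). The exponent $O(t_A)$ in [4] is also optimal under ETH (Theorem 2).

Our results concern identical blocks and linear objectives. Theorem 1 uses global variables, so it does not classify pure $n$-fold IP for a prescribed pair. When $A$ has small entries, the algorithms of [16, 18] have a better dependence on $n$ than ours.

## 2 Preliminaries

**Notation.** We write $t=t_A$, and $\langle A,D\rangle\ge4$ for the encoding length of the pair. All bounds $l,u$ are finite, and the numbers of rows are unrestricted. Except in Theorem 2(a), $t$ is fixed, and constants in $O(\cdot)$ and $poly(\cdot)$ may depend on it. A bound is *wide* if it has polynomial length and is large enough to impose no restriction. Fractional bounds on integer variables are rounded inwards.

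**Graver bases.** Write $v'\sqsubseteq v$ if $|v'|\le|v|$ and $v'_iv_i\ge0$ for all $i$. A sum is *conformal* if every term is $\sqsubseteq$ the total. The Graver basis $\mathcal G$ consists of the $\sqsubseteq$-minimal nonzero vectors of $L$. It contains the relative minima. It also contains the circuits, which are the primitive vectors of minimal support.

Every $v\in L$ is a conformal nonnegative integer combination of at most $2t$ elements of $\mathcal G$ [5]. Every $g\in\mathcal G$ is a combination of at most $t$ circuits with coefficients in $[0,1]$, and so has polynomial length (see [27]).

**Reduced bases.** An LLL-reduced basis $b_1,\dots,b_d$ of a rational lattice can be computed in polynomial time [20]. We use two of its properties.

- **(R1)** If all nonzero lattice vectors have Euclidean length at least $\lambda$, then the dual basis vectors have length at most $(3/\sqrt2)^d/\lambda$ [2].
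- **(R2)** If the expansion of a lattice vector $v$ uses some $b_j$ with $j\ge i$, then $\|b_i\|\le2^d\|v\|$ [20].

**Steinitz lemma [11].** Vectors in $[-h,h]^k$ with sum zero can be ordered so that all partial sums lie in $[-kh,kh]^k$.

**Free boxes.** For $r\in\{1,2,\dots,\infty\}^t$ let $Q(r)=\{z:|z_i|<r_i\text{ for all }i\}$. This box is *free* if $Q(r)\cap L=\{0\}$. By enlarging one radius at a time, we see that every free box lies in a maximal one. Let $\mu=\mu(A)$ be the number of maximal free boxes.

Increasing a finite radius $r_i$ of a maximal free box by one admits a relative minimum $v$ with $|v_i|=r_i$. Hence
$$\mu\le(\rho+1)^t.\tag{3}$$

**Source problems.** In $K$-SUM we are given nonempty lists $S_1,\dots,S_K$ of nonnegative integers and a target $\tau\ge0$. We must choose one number from each list so that the sum is $\tau$. This problem is W[1]-hard in $K$ [1]. Under ETH it has no algorithm running in time $f(K)\sigma^{o(K)}$ on inputs of length $\sigma$ [29]. Subset-sum is the case $S_j=\{0,\beta_j\}$ with $\beta_j>0$.

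## 3 Hardness results

The main result of this section is that a large value of either $\rho$ or $\log h$ makes a pair hard.

**Theorem 1.** *For every $t$ there are a constant $c$ and a polynomial-time algorithm with the following property. Let $A,D$ have $t$ columns, let $\sigma\ge2$, and suppose $\kappa(A,D)\ge\sigma^c$. Then there is an advice string of length $poly(\sigma,\langle A,D\rangle)$, depending only on $A,D,\sigma$, with which the algorithm converts every subset-sum instance of length at most $\sigma$ into an equivalent feasibility instance of (2). The instance has blocks $A$ and $D$, at most $\sigma$ bricks, and $t_B\le t+1$. If $D=0$, one can take $C=0$ and $t_B=1$.*

### 3.1 The case of many relative minima

We first turn sums into congruences, in the spirit of Manders and Adleman [24].

**Lemma 1.** *Consider a $K$-SUM instance and an integer $U>\tau+\sum_j\max S_j$. Let $p_1,\dots,p_K\ge2KU$ be pairwise coprime with product $M$, and put $E_j(\beta)=\lceil\beta p_j/U\rceil M/p_j$. The instance has a solution if and only if some integer*
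$$x\in[\tau M/U,\ (\tau+\tfrac12)M/U]\tag{4}$$
*is, for every $j$, congruent modulo $p_j$ to an element of $E_j(S_j)$.*

*Proof.* Choose $\beta_j\in S_j$ with sum $\beta$. Since $\sum_j1/p_j\le1/(2U)$, the number $\sum_jE_j(\beta_j)$ lies in $[\beta M/U,(\beta+\frac12)M/U]\subseteq[0,M)$. It is the only integer in $[0,M)$ congruent to $E_j(\beta_j)$ modulo $p_j$ for all $j$. The intervals for different $\beta$ are disjoint. ∎

Next we extract a regular sequence from an arbitrary large set of relative minima.

**Lemma 2.** *Let $e\ge1$ and $\ell\ge2$ be integers with $\rho(A)\ge(3(e+1))^t\ell^{3^t}$. Then there are relative minima $v_1,\dots,v_\ell$ with a common sign pattern, and a partition $I\cup J\cup Z$ of their support with $I\cup J\ne\emptyset$, such that:*

- $|v_{k+1,i}|\ge2^e|v_{k,i}|$ *for $i\in I$ and all $k<\ell$;*
- $|v_{k,i}|\ge2^e|v_{k+1,i}|$ *for $i\in J$ and all $k<\ell$;*
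- $\lfloor\log_2|v_{k,i}|\rfloor$ *is independent of $k$ for $i\in Z$.*

*Proof.* At least $\ell^{3^t}$ relative minima share their sign pattern and the residues modulo $e+1$ of the numbers $\lfloor\log_2|v_i|\rfloor$ on their support. List them in any order.

A sequence of $m^3$ numbers either repeats a value $m$ times or has at least $m^2$ distinct values. By the Erdős–Szekeres theorem, it therefore has a constant or strictly monotone subsequence of length $m$. Apply this to the rounded logarithms, one coordinate after another. Every strict change is by at least $e+1$, which gives the stated ratios.

If $I\cup J$ were empty, then $v_1-v_2\neq0$ would be strictly smaller than $v_1$ in absolute value on the whole support. This contradicts minimality. ∎

The next lemma shows that boxes of different shapes can test independent congruences in the same lattice.

**Lemma 3.** *There is a constant $c_1=c_1(t)$ with the following property. Let $p_1,\dots,p_K$ be distinct primes with product $M$, and suppose $\rho(A)\ge(\log_22M)^{c_1}$. Then there are vectors $q_1,\dots,q_K\in\mathbb Z^t$ and boxes $R_1,\dots,R_K$ such that, for all integers $0\le a_1,\dots,a_K\le M^2$ and every $j$,*
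$$\Big(\sum_ka_kq_k+L\Big)\cap R_j\ne\emptyset\iff a_j\equiv0\text{ or }1\pmod{p_j}.$$
*Their lengths are polynomial in $\log M$ and the length of $A$.*

*Proof.* Put
$$\varepsilon=\frac1{5t(t+1)KM^4},\quad W=(2t/\varepsilon)^{t-1},\quad e=\lceil\log_2(tW/\varepsilon)\rceil,\quad \ell=K(t+1)^2.$$
Both $e$ and $\ell$ are $O(\log 2M)$, so Lemma 2 applies for a suitable $c_1$.

All our vectors and boxes will vanish outside the common support of the sequence. We may therefore delete the other columns of $A$. After changing the signs of columns, all $v_k$ are positive.

Cut the sequence into $K$ consecutive segments, and each segment into $t+1$ consecutive pieces. A piece consists of one vector, its *marker*, followed by a *group* of $t$ vectors.

**Step 1. Cancel the coordinates in $Z$.** We claim that each group yields a primitive vector $\bar v\in L\setminus\{0\}$ such that, for every marker $s$,
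$$\begin{aligned}|\bar v_i|&\le\varepsilon s_i\quad(i\in I\cup Z)&&\text{if $s$ comes after the group},\\ |\bar v_i|&\le\varepsilon s_i\quad(i\in J\cup Z)&&\text{if $s$ comes before the group}.\end{aligned}\tag{5}$$

Consider the $(W+1)^t$ combinations of the group with coefficients in $\{0,\dots,W\}$. For $i\in Z$, divide coordinate $i$ by $2^{\lfloor\log_2v_{1,i}\rfloor}$. The result lies in $[0,2tW)$. Cutting these ranges into intervals of length $\varepsilon$ gives at most $(2tW/\varepsilon)^{t-1}=W^t$ cells. Thus two combinations share a cell, and their difference satisfies (5) on $Z$.

The difference satisfies (5) on $I$ and $J$ because $tW2^{-e}\le\varepsilon$. It is nonzero because, on any coordinate in $I\cup J$, its largest nonzero term exceeds all the others together. Dividing by the gcd of the entries proves the claim.

**Step 2. Build a vector that only one segment sees.** Let $\bar v_0,\dots,\bar v_t$ be the vectors obtained from segment $j$. They are nonzero in $L/p_jL$, a vector space of dimension at most $t$. Hence for some index $a$,
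$$\bar v_a=\sum_{k<a}\gamma_k\bar v_k+p_jz,\qquad 0\le\gamma_k<p_j,\quad z\in L.$$
Let $s_j$ be the marker of the piece that produced $\bar v_a$, and put $o_j=\bar v_a/p_j$. Let $f_j\in\mathbb Z^t$ agree with $z$ on $I$ and vanish elsewhere. Then
$$\begin{aligned}|f_j-o_j|&\le(t+1)\varepsilon s_j,\\ |f_j|&\le(t+1)\varepsilon s_{j'}&&(j'>j),\\ |f_j-z|&\le(t+1)\varepsilon s_{j'}&&(j'<j).\end{aligned}\tag{6}$$

For the first line, note that $f_j-o_j$ equals $-\sum_{k<a}\gamma_k\bar v_k/p_j$ on $I$ and equals $-\bar v_a/p_j$ on $J\cup Z$. The marker $s_j$ lies after the groups $k<a$ and before group $a$, so (5) applies. The other two lines also follow from (5), since $z$ is a combination of the $\bar v_k$ with coefficients in $[-1,1]$.

**Step 3. Isolate two residues.** Use the norm $\|x\|_j=\sum_i|x_i|/s_{j,i}$. Since $s_j$ is a relative minimum, nonzero vectors of $L$ have norm at least $1$.

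The class of $o_j$ has order $p_j$ modulo $L$. Let $y_j$ be a shortest vector of $(L+\mathbb Zo_j)\setminus L$. Then $p_jy_j\in L\setminus\{0\}$, so $\|y_j\|_j\ge1/M$. Write $y_j\equiv\gamma o_j\pmod L$ with $0<\gamma<p_j$, and set $q_j=\gamma f_j$.

Put $\eta=(t+1)KM^3\varepsilon=1/(5tM)$. By (6),
$$\sum_ka_kq_k\equiv a_jy_j+\zeta\pmod L\qquad\text{for some }\zeta\text{ with }|\zeta|\le\eta s_j.$$
Let $R_j$ be the smallest box containing $0$ and $y_j$, enlarged by $\eta s_{j,i}$ on both sides in each coordinate $i$. If $a_j\equiv0$ or $1$, then $\zeta$ or $y_j+\zeta$ is the required point.

Conversely, suppose the coset meets $R_j$. Subtracting $\zeta$ gives a point $x\in a_jy_j+L$ that lies, coordinatewise, within $2\eta s_j$ of the box spanned by $0$ and $y_j$. Therefore
$$\|x\|_j+\|y_j-x\|_j\le\|y_j\|_j+4t\eta<2\|y_j\|_j.$$
Both $x$ and $y_j-x$ belong to $L+\mathbb Zo_j$, and one of them is shorter than $y_j$. That one lies in $L$, so $a_j\equiv0$ or $1\pmod{p_j}$. ∎

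### 3.2 The case of large height

Here we use the fact that all linear relations in a Graver basis follow from relations with at most three terms. The argument is related to the completion procedures of Pottier [30] and Hemmecke [14].

**Lemma 4.** *The Graver basis $\mathcal G$ of a lattice $L\subseteq\mathbb Z^t$ contains a basis of $L$. Moreover, let $f:\mathcal G\to\mathbb Q^k$ satisfy $f(-g)=-f(g)$, and $f(g+g')=f(g)+f(g')$ whenever $g,g',g+g'\in\mathcal G$. Then $f$ extends to a linear map.*

*Proof.* We use induction on the rank of $L$, the case $L=\{0\}$ being trivial. Take a coordinate that does not vanish on $L$, and rescale it to a surjection $\pi:L\to\mathbb Z$. The Graver basis of $L'=\ker\pi$ is $\mathcal G\cap L'$.

By conformal decomposition, every $y\in L$ with $\pi(y)=1$ has some $g\in\mathcal G$ with $g\sqsubseteq y$ and $\pi(g)=1$. Fix one such element $g_0$. Adding it to a basis of $L'$ proves the first claim. For the second, subtract a linear map so that $f$ vanishes on $\mathcal G\cap L'$ and at $g_0$. We show that $f=0$.

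*Elements with $\pi=1$.* Let $\omega(g,g')$ be the sum of the side lengths of the smallest box containing $0,g,g'$. We prove by induction on $\omega$ that $f(g)=f(g')$ whenever $\pi(g)=\pi(g')=1$.

This is immediate if $g'-g\in\mathcal G\cup\{0\}$. Otherwise write $g'-g=e+e'$ conformally, with $e,e'\in L'\setminus\{0\}$. Put $y=g+e$, and choose $g''\in\mathcal G$ with $g''\sqsubseteq y$ and $\pi(g'')=1$. Then
$$\omega(g,g'')\le\omega(g,y)\le\omega(g,g').$$

Suppose the last inequality is an equality, so that $g'$ lies in the box spanned by $0,g,y$. If $e'_i>0$, then $g_i\le y_i<g'_i$, which forces $g'_i\le0$ and hence $e'_i\le-g_i$. The case $e'_i<0$ is symmetric. Thus $-e'\sqsubseteq g$. Since $\pi(e')=0$, this contradicts $g\in\mathcal G$.

So $\omega(g,g'')<\omega(g,g')$. By symmetry, $\omega(g',g'')<\omega(g,g')$. Induction gives $f(g)=f(g'')=f(g')$.

*Elements with $\pi\ge2$.* Write $g=a+b$ with $a,b\in L$ and $\pi(a),\pi(b)\ge1$, minimizing $\|a\|_1+\|b\|_1$. Suppose $a=a'+a''$ is a nontrivial conformal sum in $L$, labelled so that $\pi(a')\ge1$.

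If $a''_ib_i\ge0$ for all $i$, then $a''\sqsubseteq g$ and $a''\ne g$, which is impossible. Hence $\|a''+b\|_1<\|a''\|_1+\|b\|_1$, and the pair $(a',a''+b)$ contradicts minimality. Therefore $a\in\mathcal G$, and likewise $b\in\mathcal G$. Induction on $\pi(g)$ gives $f(g)=0$.

Negative values of $\pi$ follow because $f$ is odd. ∎

Call vectors $\delta_1,\dots,\delta_K$ *$N$-independent* if they satisfy no nontrivial linear relation with integer coefficients in $[-N,N]$.

**Lemma 5.** *If $h(A,D)>(3KN^3)^{K+t}$, then there are $g_1,\dots,g_K\in\mathcal G$ such that $Dg_1,\dots,Dg_K$ are $N$-independent.*

*Proof.* Suppose not, and take a maximal $N$-independent family $\delta_1,\dots,\delta_r$ in $D\mathcal G$, so that $r<K$. If $r=0$, then $D$ vanishes on $L$ and $h=1$.

Otherwise, maximality gives for each $g\in\mathcal G$ an integer relation $\gamma_0Dg=\sum_j\gamma_j\delta_j$ with $1\le\gamma_0\le N$ and $|\gamma_j|\le N$. Put $\psi(g)=(\gamma_1,\dots,\gamma_r)/\gamma_0$, choosing the relations so that $\psi(-g)=-\psi(g)$.

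Let $V\subseteq\mathbb Q^r$ be spanned by the vectors $\psi(g)+\psi(g')-\psi(g+g')$ with $g,g',g+g'\in\mathcal G$. After clearing denominators, these vectors have entries of absolute value at most $3N^3$. By Cramer's rule, $V=\ker\Theta$ for an integer matrix $\Theta$ with entries bounded by $(3KN^3)^{K-1}$.

By Lemma 4, $\Theta\psi$ extends linearly to $L$. Multiply it by the product of the denominators $\gamma_0$ over a basis of $L$ contained in $\mathcal G$. This gives an integral homomorphism $P$ with
$$\|Pg\|_\infty\le N^t\cdot KN\cdot(3KN^3)^{K-1}\le(3KN^3)^{K+t}\qquad(g\in\mathcal G).$$

Finally, let $v=\sum_gn_gg$ satisfy $Pv=0$. Then $\sum_gn_g\psi(g)\in V$. The map $\gamma\mapsto\sum_j\gamma_j\delta_j$ sends $\psi(g)$ to $Dg$, and hence vanishes on $V$. So $Dv=0$. Thus $P$ contradicts the assumed lower bound on $h$. ∎

*Proof of Theorem 1.* Let the instance have items $\beta_1,\dots,\beta_K$ and target $\tau$, and put $U=4^\sigma$. The advice has one part for each $K\le\sigma$. One of $\rho$ and $\log_2h$ is at least $\sigma^c/2$.

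**Case 1: $\rho\ge\sigma^c/2$.** By Bertrand's postulate there are distinct primes $p_1,\dots,p_K\ge2KU$ whose product $M$ has $\log M=O(\sigma^2)$. Lemma 3 applies if $c$ is large. The advice lists the primes, the $q_j$ and the $R_j$.

Since $0<\lceil\beta_jp_j/U\rceil<p_j$, the number $E_j(\beta_j)$ has an inverse $\alpha_j\in[1,p_j)$ modulo $p_j$. Put $q=\sum_j\alpha_jq_j$. Use one global variable $x$ with range (4), take $B=-Aq$, and give brick $j$ the box $R_j$ and right-hand side $0$.

Brick $j$ is feasible exactly when $xq+L$ meets $R_j$. By Lemma 3, this means that $x\equiv0$ or $E_j(\beta_j)\pmod{p_j}$. Lemma 1 now gives the equivalence.

If $D\ne0$, add $t$ global variables $z$ with wide bounds and zero columns in $B$. Use the linking constraint $-Dz+D\sum_jx^j=0$, which can always be satisfied. If $D=0$, then $h=1$, so Case 1 applies and these variables are not needed.

**Case 2: $\log_2h\ge\sigma^c/2$.** Put $N=4UK^23^K$. For large $c$, Lemma 5 provides $g_1,\dots,g_K\in\mathcal G$ with $N$-independent images $\delta_j=Dg_j$. These Graver elements form the advice.

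All nonzero vectors of $\Lambda=\{\gamma\in\mathbb Z^K:\sum_j\gamma_j\delta_j=0\}$ are longer than $N$. Compute a reduced basis $(b_k)$ of $\Lambda$ and its dual basis $(b_k^*)$. With $\beta=(\beta_1,\dots,\beta_K)$ and braces denoting fractional parts, set
$$\theta=\beta/U-\sum_k\{b_k\cdot\beta/U\}\,b_k^*.$$
Then $\theta\cdot\gamma\in\mathbb Z$ for all $\gamma\in\Lambda$. By (R1), $\|\theta-\beta/U\|_\infty\le1/(4UK)$.

Consequently $\chi(\delta_j)=\theta_j\bmod1$ defines a homomorphism $\chi:\sum_j\mathbb Z\delta_j\to\mathbb Q/\mathbb Z$. Its image is generated by $1/Q$ for some positive integer $Q$. Using the Hermite normal form, compute $z_0$ with $\chi(z_0)=1/Q$ and a basis $z_1,\dots,z_r$ of $\ker\chi$. Here $r\le t$.

Take $B=0$, $b=0$ and $C=-(z_0,z_1,\dots,z_r)$. Restrict the global variable of $z_0$ to $[Q(\tau-\frac14)/U,\ Q(\tau+\frac14)/U]$, and give the other global variables wide bounds. Give brick $j$ the box spanned by $0$ and $g_j$. Since $g_j\in\mathcal G$, this forces $x^j\in\{0,g_j\}$.

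The program is feasible exactly when some subset sum of the $\theta_j$ lies within $1/(4U)$ of $\tau/U$ modulo $1$. By the bound on $\theta-\beta/U$, this holds exactly when the corresponding sum of the $\beta_j$ is congruent to $\tau$ modulo $U$. Both numbers lie in $[0,U)$, so congruence means equality. ∎

### 3.3 The exponent of $n$

We now consider explicit matrices, for which no advice is needed.

**Lemma 6.** *Let $A=(1,a_1,a_0)$ with $0<a_1<a_0$. Suppose Euclid's algorithm runs as $a_{k+1}=a_{k-1}-c_ka_k$ for $1\le k\le m$, with $a_{m+1}=0$. Define*
$$v_0=(a_0,0,-1),\qquad v_1=(-a_1,1,0),\qquad v_{k+1}=v_{k-1}+c_kv_k.$$
*Then $v_0,\dots,v_{m+1}$ are relative minima, $\rho(A)=m+2$, and $\mu(A)\le3\rho(A)$.*

*Proof.* Any two consecutive vectors form a basis of $L$. The first coordinate of $v_k$ is $(-1)^ka_k$, the second is nonnegative, and the third is nonpositive.

Let $z=\alpha v_k+\beta v_{k+1}\in L\setminus\{0\}$. If $\beta=0$ or $\alpha\beta<0$, then $|z_1|\ge a_k$. Otherwise $|z_i|\ge|v_{k+1,i}|$ for $i=2,3$.

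Now take the least $k\ge1$ with $|z_1|\ge a_k$. If $k\ge2$, the observation applied to $k-1$ gives $|z|\ge|v_k|$. If $k=1$, then either $|z|\ge|v_1|$, or $z_2=0$ and $z$ is a multiple of $v_0$. The vectors $|v_k|$ are pairwise incomparable, since a later one is smaller in the first coordinate and larger in another. This proves the claims about relative minima.

The first radius of a maximal free box is one of $a_0,\dots,a_m,\infty$. For $k\ge1$, the last two coordinates of $|v_k|$ are nondecreasing in $k$. So once the first radius is fixed, the other two need only exclude one $v_k$ and possibly $v_0$. This leaves at most three maximal choices. ∎

**Theorem 2.** *Consider feasibility of two-stage stochastic IP with $t_B=1$.*

*(a) For $A$ with $t_A-1$ rows and full row rank, the problem is W[1]-hard in $t_A$. Under ETH it has no $f(t_A)\,n^{o(t_A)}\varphi^{O(1)}$ algorithm.*

*(b) For $A=(1,a_1,a_0)$, the problem is NP-hard, and W[1]-hard in $\rho$. Under ETH it has no $f(\rho)\,n^{o(\rho)}\varphi^{O(1)}$ algorithm.*

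*Proof.* Apply Lemma 1 to a $K$-SUM instance, taking for $p_j$ the least power of the $j$-th prime that is at least $2KU$. The global variable $x$ has range (4), and all right-hand sides are $0$.

Membership in a nonempty set of residues modulo $p_j$ is a conjunction of conditions
$$x\in[\alpha,\beta]+p_j\mathbb Z,\qquad \alpha,\beta\in\mathbb Z,\quad 0\le\beta-\alpha<p_j,\tag{7}$$
with one condition for each gap between cyclically consecutive residues. It suffices to express (7) by one brick while keeping the parameter $O(K)$.

(a) Let $A=(I_K\mid-p)$ with $p=(p_1,\dots,p_K)^T$, and let $B=-(1,\dots,1)^T$. Then $x^i_j=x+p_jx^i_{K+1}$. Impose $\alpha\le x^i_j\le\beta$, and give the other coordinates wide bounds. Here $t_A=K+1$.

(b) Put $Q=4KM^2$. Choose $a_0,a_1$ so that Euclid's algorithm has $m=3K+1$ steps, all quotients equal $Q$, and $a_m=1$. These numbers have polynomial length, and $\rho=3K+3$. Along $v_1,v_2,\dots$, the first coordinate shrinks and the other two grow in absolute value, by a factor of at least $Q$ per step.

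For $k=3j$, the vectors $z^\pm=(v_k-v_{k\pm2})/p_j$ lie in $L$, because $p_j$ divides $Q$. Put $q_j=(z^+_1,z^-_2,z^-_3)$. The growth rates give
$$|q_j-v_{3j}/p_j|\le|v_{3j}|/Q,$$
$$|q_j-z^+|\le|v_{3j'}|/Q\quad(j'>j),\qquad |q_j-z^-|\le|v_{3j'}|/Q\quad(j'<j).$$
Let $q=\sum_jq_j$ and $B=-Aq$.

Fix a condition (7), and write $v=v_{3j}$ and $p=p_j$. Let $x'\in[\alpha,\alpha+p-1]$ be congruent to $x$ modulo $p$. Since $0\le x<M$, we have $xq\equiv x'v/p+\zeta\pmod L$ with $|\zeta|\le|v|/(4p)$. No coordinate of $v$ is zero, so we can use the box
$$\{y:\ (\alpha-\tfrac12)/p\le y_i/v_i\le(\beta+\tfrac12)/p\ \text{ for }i=1,2,3\}.$$
If $x'\le\beta$, the box contains $x'v/p+\zeta$. If $x'>\beta$ and the box contained $x'v/p+\zeta+z$ with $z\in L$, then $-1<z_i/v_i<0$ for all $i$. This contradicts the minimality of $v$. So the brick expresses (7). ∎

## 4 Algorithms for 4-block $n$-fold IP

### 4.1 The case of arbitrary $A$ and $D$

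We now show that $\rho$ and $h$ also bound the running time.

**Theorem 3.** *Fix $t_A$, and put $m=\rho(A)+\mu(A)$ and $h=h(A,D)$. Then 4-block $n$-fold IP can be solved in time*
$$t_B^{O(t_B)}\cdot(2nmh)^{O(m\log2h)}\cdot poly(\varphi).$$
*By (3), this is $(2n)^{poly(\kappa)}poly(\varphi)$ when $t_B$ is also fixed.*

*Proof.* We construct a list of IPs, each with $t_B+O(m)$ variables. In each of them, all but a few bricks are translates of one of $\mu$ common vectors.

**Step 1. Preprocess the blocks and the objective.**

*Free boxes.* Maintain a list of relative minima. Consider all boxes $Q(r)$ in which each $r_i$ is $\infty$ or a nonzero value $|v_i|$ from the list, and which contain no listed vector. If one of them contains a nonzero vector of $L$, find such a vector of least $\ell_1$-norm by Kannan's algorithm. It is a relative minimum with a new vector of absolute values, and we add it to the list.

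A missing value $|v|$ is always detected by the box in which each $r_i$ is the least available radius above $|v_i|$. So the list is complete after $\rho$ rounds. The maximal free boxes are then the maximal boxes among those considered. This takes time $poly(m,\varphi)$.

*The map $P$.* If $D$ vanishes on $L$, take $P=0$ and $k=1$. Otherwise equip $\mathrm{Hom}(L,\mathbb Z)$ with the norm $\|f\|^2=\sum_cf(c)^2$, where $c$ ranges over the $O(1)$ circuits. Compute a reduced basis $f_1,f_2,\dots$. Let $k$ be least such that the rows of $D|_L$ lie in the span of $f_1,\dots,f_k$, and put $P=(f_1,\dots,f_k)$. Then $\ker P\subseteq\ker D$.

The rows of a map attaining $h$ have norm $O(h)$, and their span contains the rows of $D|_L$. So one of them uses some $f_j$ with $j\ge k$. By (R2), $f_1,\dots,f_k$ have norm $O(h)$. Hence
$$\|Pg\|_\infty\le\hat h:=\max\{1,\ t\max_c\|Pc\|_\infty\}=O(h)\qquad(g\in\mathcal G).$$
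Extend $P$ to a rational linear map on $\mathbb R^t$.

*The objective.* Let $\nu=t_B+nt$ and $\Omega=(t^2\hat h(\|u-l\|_\infty+1))^{t+1}$. Replace $w$ by
$$(2\Omega+1)^\nu w+\big(1,\,2\Omega+1,\dots,(2\Omega+1)^{\nu-1}\big).$$
An optimum for the new objective is optimal for the old one. Moreover,
$$w\cdot v\ne0\quad\text{for every integral }v\ne0\text{ with }\|v\|_\infty\le\Omega.\tag{8}$$

**Step 2. Describe the rigid points by $\mu$ common vectors.**

Fix a feasible $x^0$, and let
$$X_i=\{y\in\mathbb Z^t:Ay=b^i-Bx^0,\ l^i\le y\le u^i\}.$$
Call $y\in X_i$ *rigid* if there is no $v\in L\setminus\{0\}$ with both $y+v$ and $y-v$ in $X_i$. Vertices of $\operatorname{conv}X_i$ are rigid. We combine the reflection argument of Hayes and Larman [13] with rounding of the kind used in parametric IP [9].

For each maximal free box $Q(r)$, divide coordinate $i$ by $r_i$, dropping it if $r_i=\infty$. This map is injective on $L$, and the nonzero vectors of the image have length at least $1$. Let $d$ be the rank of $L$. Pairing with the dual of a reduced basis gives a linear map $\Phi_r:\mathbb R^t\to\mathbb R^d$ that maps $L$ bijectively onto $\mathbb Z^d$. By (R1),
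$$\|\Phi_rz\|_\infty\le\sqrt t\,(3/\sqrt2)^t\le3^t\qquad(z\in Q(r)).$$

Let $F_{i,r}$ be the set of $f\in\mathbb Z^t$ with $Af=b^i-b^1$ and $\|\Phi_r(f-c)\|_\infty\le3^t+1$ for some corner $c$ of $[l^i,u^i]$. This set has $O(1)$ elements, can be computed in polynomial time, and does not depend on $x^0$.

Let $\xi^r$ be the unique integer solution of $A\xi^r=b^1-Bx^0$ with $\Phi_r\xi^r\in[0,1)^d$. We claim that
$$\text{every rigid }y\in X_i\text{ equals }\xi^r+f\text{ for some }r\text{ and some }f\in F_{i,r}.\tag{9}$$

Let $c$ be a corner nearest to $y$ in every coordinate. A nonzero $v\in L$ with $|v|\le|y-c|$ would give $y\pm v\in X_i$. So $y-c$ lies in a free box, and hence in a maximal free box $Q(r)$. The vector $f=y-\xi^r$ satisfies $Af=b^i-b^1$ and $\Phi_r(f-c)=\Phi_r(y-c)-\Phi_r\xi^r$. Thus $f\in F_{i,r}$, which proves (9).

**Step 3. Bound the number of exceptional bricks.**

Let $x$ be the best solution with the fixed global part $x^0$. It is unique by (8). Put
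$$T=(4t^3+1)(2t\hat h+1)^t.$$
We find a set $E$ of at most $\rho+t$ bricks and a vector $\lambda\in\mathbb R^k$ with the following properties.

1. For $i\notin E$, the point $x^i$ is rigid.
2. For $i\notin E$, the function $w^i\cdot y-\lambda\cdot Py$ has a unique maximizer $y^i$ on $X_i$.
3. The differences $y^i-x^i$ for $i\notin E$ are sums of Graver elements, with at most $T$ summands in total.

Choose one relative minimum for each of the $\rho$ minimal vectors of absolute values. If $x^i$ is not rigid, then $x^i\pm v\in X_i$ for one of the chosen vectors $v$. Two bricks cannot share the same $v$. Otherwise we could add $v$ to either one and subtract it from the other, and $x$ would be the midpoint of two solutions. So at most $\rho$ bricks are not rigid.

The rest of this step adapts the proximity argument of [6, 10]. Let $y$ be an optimum of the linear program
$$\max\Big\{\sum_iw^i\cdot y^i:\ y^i\in\operatorname{conv}X_i,\ \sum_iPy^i=\sum_iPx^i\Big\},\tag{10}$$
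and let $\lambda$ be an optimal multiplier for its equations. Each $y^i$ maximizes $w^i\cdot y-\lambda\cdot Py$ on $\operatorname{conv}X_i$. Call brick $i$ *tied* if $X_i$ contains two maximizers. Their difference $v^i\in L$ satisfies $w^i\cdot v^i=\lambda\cdot Pv^i$.

Suppose $k+1$ bricks are tied. We have $\|Pv^i\|_\infty\le t\hat h\|u-l\|_\infty$. Cramer's rule therefore gives a nontrivial integer relation $\sum_i\gamma_iPv^i=0$ with $\|\gamma_iv^i\|_\infty\le\Omega$. Then $\sum_iw^i\cdot\gamma_iv^i=0$, contrary to (8). So at most $k\le t$ bricks are tied.

Let $E$ consist of the tied bricks and the bricks that are not rigid. Properties 1 and 2 hold. For property 3 we define a multiset of *moves*, each a Graver element assigned to a brick.

- For an untied brick, the moves are the terms of a conformal decomposition of $y^i-x^i$ into Graver elements.
- For a tied brick, write $y^i$ as a convex combination of at most $t+1$ points $p\in X_i$. Decompose each $p-x^i$ conformally, using at most $2t$ distinct Graver elements. Averaging gives $y^i-x^i=\sum_g\beta_gg$ with at most $2t(t+1)$ terms. The moves are $\lfloor\beta_g\rfloor$ copies of each $g$.

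In the second case, $x^i+\sum_g\beta'_gg\in\operatorname{conv}X_i$ whenever $0\le\beta'\le\beta$. Indeed, this holds for each conformal decomposition and is preserved by averaging. Only the discarded fractional parts are missing from $y-x$, so the $P$-images of all moves sum to a vector of norm at most $4t^3\hat h$.

Suppose the $P$-images of some of the moves sum to zero, and let $e$ be the brickwise sum of these moves. Then $x+e$ is feasible, because $\sum_ie^i\in L\cap\ker P\subseteq\ker D$. Also $y-e$ is feasible for (10), so $w\cdot e\ge0$. Uniqueness of $x$ gives $e=0$. Conformal moves cannot cancel, so none of these moves belongs to an untied brick.

Delete such zero-sum collections until none is left. All moves of untied bricks survive. To the remaining $P$-images add at most $4t^3$ integer vectors of norm at most $\hat h$, so that the total is zero, and order them by the Steinitz lemma. Along a stretch without added vectors, the partial sums are distinct integer points of $[-t\hat h,t\hat h]^k$. Hence at most $T$ moves remain, which proves property 3.

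**Step 4. List the possible choices for the other bricks.**

A *label* of brick $i$ is a pair $a=(r,f)$ with $f\in F_{i,r}$. A *selection* assigns a label to every brick outside $E$. Introduce the real parameter vector
$$\pi=\big((\xi^r)_r,\ \lambda,\ (\theta_r)_r\big),$$
which has dimension $O(\mu)$. Its *true value* consists of the vectors from Steps 2 and 3, together with $\theta_r=\lambda\cdot P\xi^r$. The point $x_a=\xi^r+f$ and the *score* $w^i\cdot x_a-\theta_r-\lambda\cdot Pf$ are affine functions of $\pi$.

Given $E$ and $\pi$, run the following procedure, breaking ties in a fixed order.

- Call a label $a$ of brick $i\notin E$ *admissible* if $l^i\le x_a\le u^i$. Let $a_i$ be an admissible label of maximum score. Stop if some brick has none.
- Form an acyclic graph on the nodes $(i,z)$ with $0\le i\le n$, $z\in\mathbb Z^k$ and $\|z\|_\infty\le T\hat h$. For $i'<i$ and each admissible label $a$ of brick $i\notin E$, draw an arc $(i',z')\to(i,z)$ whenever $P(x_a-x_{a_i})=z-z'$. Its weight is $w^i\cdot(x_a-x_{a_i})$.
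- For $j=0,\dots,\lceil\log_2T\rceil$, compute a heaviest path with at most $2^j$ arcs between every pair of nodes. For $j\ge1$, do this by joining two paths from the preceding round. Empty paths are allowed.
- For every final path starting at $(0,0)$, output the selection that uses the labels on the path, and $a_i$ for all other bricks outside $E$.

At the true value of $\pi$, admissible labels give points of $X_i$. Thus $x_{a_i}=y^i$ by (9) and property 2. By (9) and properties 1 and 3, the bricks $i\notin E$ with $x^i\ne y^i$ define a path from $(0,0)$ with at most $T$ arcs.

Consider the selection output for the endpoint of this path. Combine it with $x^0$ and the bricks $x^i$ for $i\in E$. The sum of the bricks differs from $\sum_ix^i$ by an element of $L\cap\ker P$, so the result is feasible. Its value is at least that of $x$, so it equals $x$.

The true value of $\pi$ is unknown, so we list the outputs for all real $\pi$. This follows the ideas of Gusfield [12] on parametric paths and of Megiddo [25] on simulating rounds of comparisons.

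The procedure has $O(\log2h)$ rounds. Given the outcomes of earlier rounds, each round is determined by the signs of $W=(2n\mu h)^{O(1)}$ known affine functions of $\pi$. In the first round, these functions compare the points $x_a$ with the bounds, the scores with each other, and the coordinates of $P(x_a-x_{a'})$ with the integers in $[-2T\hat h,2T\hat h]$. In later rounds they compare path weights.

In dimension $O(\mu)$, a family of $W$ affine functions has $(2W+1)^{O(\mu)}$ sign patterns. They can be listed by adding one function at a time and solving linear programs. Branching over these patterns in every round produces $(2n\mu h)^{O(\mu\log2h)}$ selections, including one that describes $x$.

**Step 5. Solve the small programs.**

Try every set $E$ of at most $\rho+t$ bricks and every selection listed for it. Substitute $x^i=\xi^r+f$ into (1) for each $i\notin E$, where $(r,f)$ is the label of $i$. The integer variables are now $x^0$, the bricks in $E$, and those $\xi^r$ that occur. There are $t_B+O(m)$ of them.

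Every solution of such a program gives a solution of (1). The list of programs does not depend on $x^0$. By Steps 2–4, it covers the best solution for *every* feasible $x^0$.

Kannan's algorithm [17] solves each program in time $(t_B+m)^{O(t_B+m)}poly(\varphi)$. Multiplying by the $(n+1)^{\rho+t}$ choices of $E$ and by the number of selections gives the stated bound. ∎

**Corollary 1.** *For fixed $t_A$ and $t_B$, and arbitrary $B$ and $C$, the problem is solvable in polynomial time in each of the following cases.*

*(a) $D$ is arbitrary, and $A$ has bounded entries or a one-dimensional kernel.*

*(b) $A=(a_1,\dots,a_t)$ is positive with $a_1\mid a_2\mid\dots\mid a_t$, and $Dv=0$ for all $v\in L$ with $v_t=0$.*

*Proof.* In (a), bounded entries give bounded $\kappa$, and a one-dimensional kernel gives $\rho=h=1$.

In (b), let $i<j$ be the two smallest indices in the support of $v\in L\setminus\{0\}$. Then $a_j\mid a_iv_i$, so $|v|$ dominates the absolute value of the circuit on $\{i,j\}$. Hence $\rho\le\binom t2$.

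Now let $g\in\mathcal G$ have $g_t\ge1$. Its negative part describes items of sizes $a_i$ with total size at least $a_t$. Taking them in decreasing order of size reaches exactly $a_t$, by divisibility. Minimality of $g$ gives $g_t=1$. Thus the map $Pv=v_t$ shows that $h=1$. ∎

**Remark.** Part (a) recovers polynomial-time solvability results from [4, 18]. Part (b) includes all two-stage programs with such a block $A$. It also includes $A=(1,1,\Delta)$ when the first two columns of $D$ agree. If these columns differ, then $P(1,-1,0)\ne0$ for every $P$ in Definition 1. The Graver elements $(\Delta,0,-1)$ and $(0,\Delta,-1)$ then force $h\ge\Delta/2$, which explains the hardness found in [4].

For $A=(1,a_1,a_0)$, $D=0$ and fixed $t_B$, Lemma 6 gives the running time $(2n\rho)^{O(\rho)}poly(\varphi)$. Its exponent matches Theorem 2(b).

### 4.2 The tractable classes of blocks

Let $\mathcal C$ be any class of pairs $(A,D)$ with $t$ columns, and fix $t'\ge t+1$. Let $\mathrm{IP}(\mathcal C)$ consist of all instances with $(A,D)\in\mathcal C$ and $t_B\le t'$.

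An arbitrary class may be undecidable, and it may contain hard pairs only at widely separated lengths. We therefore use an assumption that is non-uniform and applies at all large lengths.

**Hypothesis (H).** There is $\delta>0$ such that, for all sufficiently large $\sigma$, no circuit of size $2^{\sigma^\delta}$ decides all subset-sum instances of length at most $\sigma$.

By NP-completeness, (H) is equivalent to the same statement for SAT.

A *formulation* of a set $X$ is a polyhedron, with some coordinates required to be integral, whose feasible points project onto $X$.

**Theorem 4.**

*(a) Assume (H). Then $\mathrm{IP}(\mathcal C)$ is solvable in time $2^{(\log\varphi)^{O(1)}}$ if and only if $\kappa(A,D)\le(\log_2\langle A,D\rangle)^{O(1)}$ on $\mathcal C$.*

*(b) If $\kappa$ is bounded on $\mathcal C$, then for every instance the set of feasible $x^0$ has a formulation with $O(\log2n)$ integer variables, computable in polynomial time. If $\kappa$ is unbounded, then for every $n$ there is an instance with $n$ bricks for which every formulation of this set has at least $n$ integer variables.*

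*Proof.* (a) Sufficiency follows from Theorem 3. For necessity, suppose there is an algorithm running in time $2^{(\log\varphi)^a}$ but the bound on $\kappa$ fails. Then for every $e$ some pair in $\mathcal C$ satisfies $\kappa>(\log_2\langle A,D\rangle)^e\ge2^e$.

Put $\sigma=\lfloor\kappa^{1/c}\rfloor$, and hard-wire this pair and the advice of Theorem 1. We obtain a circuit for subset-sum up to length $\sigma$. The logarithm of its size is $O((\log\sigma+(\sigma+1)^{c/e})^a)$. As $e$ grows, $\sigma$ tends to infinity and this quantity falls below $\sigma^\delta$, contradicting (H).

(b) Suppose $\kappa$ is bounded. Step 5 writes the feasible set as a union of $(2n)^{O(1)}$ projections of integer points of polytopes with $O(1)$ variables. Pad these polytopes to a common dimension, and append to each a distinct binary code of length $O(\log2n)$. Take Balas's extended formulation [3] of the convex hull of their union. Require the code and the $O(1)$ original variables to be integral. An integral code is a vertex of the cube, so it selects a single polytope. This gives the formulation.

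For the lower bound we use the midpoint argument of Lubin, Vielma and Zadik [23]. It suffices to find $2^n$ feasible points whose pairwise midpoints are infeasible. With fewer than $n$ integer variables, two of these points would have lifts with the same parities, and their midpoint would be feasible.

If $\rho$ is unbounded, apply Lemma 3 with $n$ odd primes. Use the construction of Case 1 of Theorem 1, with $q=\sum_jq_j$ and $0\le x<M$. The feasible values of $x$ are the $2^n$ integers that are $0$ or $1$ modulo every $p_j$. The midpoint of two of them is either fractional or congruent to $1/2$ modulo some $p_j$. In both cases it is infeasible.

If $h$ is unbounded, Lemma 5 gives $g_1,\dots,g_n\in\mathcal G$ with $2$-independent images under $D$. Take $B=0$, $C=-D$, $b=0$, wide global bounds, and bricks $x^j\in\{0,g_j\}$. The points $x^0=\sum_j\epsilon_jg_j$ with $\epsilon\in\{0,1\}^n$ are feasible. A feasible midpoint would give
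$$\sum_j(\epsilon_j+\epsilon'_j-2\epsilon''_j)Dg_j=0$$
for some $\epsilon''\in\{0,1\}^n$. Independence forces $\epsilon=\epsilon'$. ∎

## 5 Conclusion

For 4-block $n$-fold IP with a bounded number of columns, large coefficients cause difficulty in two ways. They can create many relative minima in the kernel of $A$, or Graver elements of large height under $D$. Either effect allows subset-sum to be encoded. When both are bounded, the program reduces to polynomially many IPs of fixed dimension.

Three questions remain open. Our time dichotomy is exact for quasi-polynomial time, and we do not know which classes with slowly growing $\kappa$ are polynomial. We have not removed the advice from Theorem 1. Finally, the corresponding classification of pairs $(A,D)$ with $B=C=0$ is still missing, since both reductions behind that theorem use global variables.
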